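# Principal Component Projection Without a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to project a vector onto a top principal subspace when *every call to ridge regression is answered on a different data set*. The data sets share that subspace and a spectral gap $\gamma$ around it. Their covariance matrices are otherwise arbitrary and need not commute.

We give a randomized algorithm that makes $\tilde O(1/\gamma)$ calls. Up to logarithmic factors, this is optimal even for a matrix that never changes. Randomness turns out to be essential. In high dimension and at a small constant error, deterministic algorithms need $\exp(\Omega(1/\sqrt\gamma))$ calls, and we show that $\exp(O(1/\sqrt\gamma))$ calls suffice.

The randomized algorithm reads the sharpening polynomial of Frostig, Musco, Musco and Sidford as a random walk, and then removes the walk's diffusion. Both deterministic bounds come from the geometry of a thin annulus.

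## 1 Introduction

Ridge regression acts as a soft projection onto the top principal components of a matrix. Frostig, Musco, Musco and Sidford [FMMS16] showed that repeated calls to it can be sharpened into an accurate projection, at a cost that does not depend on the number of components. Their method and its successors evaluate a function of one matrix, so they need every call to see nearly the same matrix. The answer, however, depends only on a subspace. This raises a question:

> *Can ridge regression still be sharpened into a projection if the matrix changes with every call, and only its top subspace stays the same?*

It can. With a little randomness, the changes cost only logarithmic factors. Without randomness, they make the cost exponential.

### 1.1 Motivation: data sets with a shared subspace

In a factor model with fixed loadings $U$ and changing volatilities, the covariance at time $t$ is $U\Lambda_tU^\top+\sigma_t^2I$. Individual principal components rotate from one period to the next, while their span does not. A similar structure is assumed for heterogeneous sources in distributed PCA [FWWZ19]. We take the extreme case in which each data set can be consulted once.

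**Definition 1 (Projection from changing data).** Let $P$ be an unknown orthogonal projection on $\mathbb R^d$, let $\lambda>0$, and let $0<\gamma,\epsilon\le 1/2$. Let $A_1,A_2,\dots$ be matrices such that each $A_t^\top A_t$ commutes with $P$. Its eigenvalues are at least $\frac{1+\gamma}{1-\gamma}\lambda$ on the range of $P$, and at most $\frac{1-\gamma}{1+\gamma}\lambda$ on the kernel of $P$.

On its $t$-th *call*, an algorithm chooses $x_t$ and receives $(A_t^\top A_t+\lambda I)^{-1}x_t$. Given $y,\lambda,\gamma,\epsilon$, it must return $x$ with
$$\mathbb E\|x-Py\|^2\le\epsilon^2\|y\|^2 .$$

We call the sequence *committed* if $A_t$ is chosen before the algorithm tosses its coins for call $t$. It may depend on everything that happened earlier. In particular, every sequence fixed in advance is committed. We call the sequence *reactive* if $A_t$ may also depend on $x_t$. Against a deterministic algorithm, a reactive sequence can be written down in advance.

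### 1.2 A first approximation: the majority walk

The method of [FMMS16] is built on the polynomial
$$p_k(h)=\frac{\int_0^h(1-x^2)^k\,dx}{\int_0^1(1-x^2)^k\,dx}.$$
The number $(1+p_k(h))/2$ is the probability that a $\pm1$ walk with mean step $h$ is to the right of the origin after $2k+1$ steps.

This suggests a picture. Let $H=I-2\lambda(A^\top A+\lambda I)^{-1}$ and place $y$ at the origin of $\mathbb Z$. At each step, send the part $(I+H)/2$ of every stored vector to the right and the part $(I-H)/2$ to the left. Top components drift right and the others drift left. The total is conserved, so the sum of the vectors on the right approaches $Py$.

The picture still makes sense when $H$ changes, but it has two defects. Drift overtakes diffusion only after $\gamma^{-2}$ steps. Also, each step applies one matrix at every occupied site, whereas we may apply it only once.

### 1.3 Main results: from changing regressions to projection

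We remove the first defect by replacing diffusion with a very flat low-pass filter. The walk can then be confined to polylogarithmically many sites. We remove the second by applying each matrix at one of those sites, chosen at random.

**Theorem 1 (Randomized projection).** *For every committed sequence, Algorithm 1 solves the problem of Definition 1 with $O(\gamma^{-1}\log^6(1/(\epsilon\gamma)))$ calls. It stores $O(\log^2(1/(\epsilon\gamma)))$ vectors and tolerates an arbitrary error of relative size $(\epsilon\gamma)^{O(1)}$ in each call.*

Even a fixed matrix requires $\Omega(\gamma^{-1}\log(1/\epsilon))$ calls (Section 6.2). The algorithm uses its coins only to hide which stored vector it will submit next. Without them the problem remains solvable, at a cost independent of $d$ and of the rank of $P$, but that cost is exponential.

**Theorem 2 (Deterministic projection).** *There is a deterministic algorithm that solves the problem for every reactive sequence with $\exp(O(1/\sqrt\gamma))\log^2(1/\epsilon)$ exact calls.*

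**Theorem 3 (The exponential cost is necessary).** *Let $\gamma\le1/8$ and $\epsilon<1/12$. Any deterministic algorithm that solves the problem for all fixed sequences makes at least*
$$\min\Big\{\frac{\sqrt d}{2}-2,\ \ \frac1{10}\,e^{1/\sqrt\gamma}\log\frac1{12\epsilon}\Big\}$$
*calls. The same bound holds for randomized algorithms against reactive sequences. It holds even if all eigenvalues of all $A_t^\top A_t$ lie in $[\lambda/3,3\lambda]$.*

We do not determine the constant in the exponent or the best powers of the logarithms.

### 1.4 Related work

For a fixed matrix, [FMMS16] uses $O(\gamma^{-2}\log(1/\epsilon))$ calls. Allen-Zhu and Li [AL17] reduce this to $\tilde O(1/\gamma)$ with a stable Chebyshev recurrence, and Musco, Musco and Sidford [MMS18] do so with the Lanczos method. Jin and Sidford [JS19] improve running times by leaving the ridge regression model. These analyses require every call to be close to one fixed operator. By Theorem 3, no deterministic recurrence can keep a polynomial bound in our setting. We know of no earlier bound for Definition 1.

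The closest problem is consensus over time-varying networks, where positive semidefinite matrices share a kernel. There the plain iteration survives arbitrary changes, but Chebyshev acceleration is lost [KGRG21]. Slow or small changes are studied in [MRKG23, DNY+26, PT26]. In our problem the matrices vary on both sides of the gap, and neither subspace consists of fixed points.

Sharpening a weak projection resembles boosting, where majority vote also gives the rate $\gamma^{-2}\log(1/\epsilon)$ [Fre95]. Boosting tolerates a weak learner that reacts to its input. Theorem 3 shows that sharpening does so only at exponential cost.

Several of our tools are borrowed.

- The majority walk is the Lax–Friedrichs scheme for a transport equation. Replacing its viscosity by a high-order filter is classical in numerical PDE [Sha70, Tad89].
- Theorem 2 uses the small-gain argument [Zam66], the design of feedback by conformal mapping [Tan80], and four-element amplification in the style of Moore and Shannon [MS56].
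- Theorem 3 uses the Bernstein–Walsh inequality [Ran95] and a reduction from adaptive queries to Krylov spaces in the manner of [CDL+23]. See [DEM26] for related lower bounds without access to the transpose. We prove the version we need.

### 1.5 Paper layout

- **Section 2:** Notation and admissible matrices.
- **Section 3:** The randomized algorithm and the proof of Theorem 1.
- **Section 4:** The deterministic algorithm and the proof of Theorem 2.
- **Section 5:** The one-step estimate behind the randomized algorithm.
- **Section 6:** Lower bounds.

## 2 Preliminaries

**Admissible matrices.** Write $Q=I-P$. A symmetric matrix is *admissible* if it commutes with $P$ and its eigenvalues lie in $[\gamma,1]$ on the range of $P$ and in $[-1,-\gamma]$ on the range of $Q$. The matrix
$$H_t=I-2\lambda(A_t^\top A_t+\lambda I)^{-1}$$
is admissible, and a call is equivalent to one product with $H_t$. A call has *relative error* $\zeta$ if it yields a vector within $\zeta\|x_t\|$ of $H_tx_t$.

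Conversely, an admissible $H$ with $\|H\|\le1/2$ arises from $A^\top A=\lambda(I+H)(I-H)^{-1}$. The eigenvalues of this matrix lie in $[\lambda/3,3\lambda]$.

**Sequences of vectors.** For a finitely supported $u:\mathbb Z\to\mathbb R^d$, its *mass* is the vector $\sum_su(s)$. We write $\delta_j\otimes x$ for the sequence equal to $x$ at site $j$ and zero elsewhere. Matrices act site by site. The right shift is $(Zu)(s)=u(s-1)$.

**Miscellaneous notation.** Unmarked norms are Euclidean or spectral. Logarithms are natural, and all implied constants are absolute.

## 3 From changing regressions to projection

### 3.1 A walk with almost no diffusion

Let $\ell=\lceil C\log(1/(\epsilon\gamma))\rceil$ for a large constant $C$, and set
$$\theta=\frac1{64(\ell+1)},\quad L=\frac\ell\theta,\quad N=2L+1,\quad \alpha=\frac1{2\sqrt{2\ell+1}},\quad \tau=\frac{\alpha\theta}{8N},\quad \kappa=\frac{\tau\alpha\theta\gamma}8 .$$
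The walk lives on the $N$ sites of $[-L,L]$, has step size $\tau$, and converges at rate $\kappa$. We have $N=O(\ell^2)$ and $1/\kappa=O(\ell^5/\gamma)$. So for large enough $C$,
$$3\sqrt N\,e^{-\ell}\le\epsilon\kappa. \tag{1}$$

Let $g=(1+p_\ell)/2$, and define a difference operator and a filter:
$$D=\frac{Z-Z^{-1}}2,\qquad G=g\Big(\frac{Z+Z^{-1}}2\Big).$$
Every sequence $Du$ has mass zero, and $G$ preserves mass because $g(1)=1$. The polynomial of [FMMS16] now has only logarithmic degree, and it is applied to the shift instead of the data.

We measure progress in a weighted norm:
$$\|u\|_*^2=\sum_s\Big(e^{-2\theta s}\|Pu(s)\|^2+e^{2\theta s}\|Qu(s)\|^2\Big).$$
It decreases when top components move right and the others move left. It depends on $P$ but on no particular $H_t$, which is why the matrices are free to change. We prove the following in Section 5.

**Lemma 4 (One step).** *Let $H$ be admissible, let $u$ be supported on $[-L,L]$, and let $j$ be a uniformly random site of that interval. Then*
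$$w=G\big(u+\tau N\,D(\delta_j\otimes Hu(j))\big)$$
*satisfies $\mathbb E\|w\|_*^2\le(1-4\kappa)\|u\|_*^2$. Moreover, $\|GDv\|_*^2\le2\|v\|_*^2$ for every finitely supported $v$.*

The algorithm repeats this step and collects whatever leaves the interval on the right.

**Algorithm 1 (WALK-PROJ). Projection from changing data**

**input:** $y\in\mathbb R^d$, threshold $\lambda$, gap $\gamma$, error $\epsilon$

1. Set $u:=\delta_0\otimes y$, $\ x:=0$, and $T:=\lceil2\ell/\kappa\rceil$.
2. For $t=1,\dots,T$:
   - Draw $j$ uniformly from $\{-L,\dots,L\}$.
   - Compute $r:=H_tu(j)$ with one call.
   - Set $w:=G(u+\tau N\,D(\delta_j\otimes r))$.
   - Set $x:=x+\sum_{s>L}w(s)$.
   - Set $u:=w$ on $[-L,L]$ and $u:=0$ elsewhere.
3. **return** $x$.

*Proof of Theorem 1.* The number of calls is $T=O(\ell^6/\gamma)$, and $O(N)$ vectors are stored. We allow each call relative error $\zeta=e^{-3\ell}$. Let $w_t,u_t$ be the values at the end of iteration $t$, with $u_0=\delta_0\otimes y$.

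On $[-L,L]$ the weights $e^{\pm\theta s}$ lie between $e^{-\ell}$ and $e^\ell$. So the error in $r$ has norm at most $\zeta e^\ell\|u_{t-1}\|_*$. By the second part of Lemma 4 and (1), it changes $w_t$ in the weighted norm by at most
$$\sqrt2\,\tau N\zeta e^{2\ell}\|u_{t-1}\|_*\le\kappa\|u_{t-1}\|_* .$$

Since the sequence is committed, $j$ is uniform given $H_t$ and $u_{t-1}$. Lemma 4 and Minkowski's inequality give
$$(\mathbb E\|w_t\|_*^2)^{1/2}\le(1-\kappa)(\mathbb E\|u_{t-1}\|_*^2)^{1/2}.$$
Truncation does not increase the norm, and $\|u_0\|_*=\|y\|$. Hence
$$(\mathbb E\|u_t\|_*^2)^{1/2}\le(\mathbb E\|w_t\|_*^2)^{1/2}\le(1-\kappa)^t\|y\|. \tag{2}$$

Let $x^-=\sum_t\sum_{s<-L}w_t(s)$ be the mass discarded on the left. Whatever the value of $r$, the sequences $w_t$ and $u_{t-1}$ have equal mass. Thus $y=x+x^-+\sum_su_T(s)$, and so
$$x-Py=Qx-Px^--P\sum_su_T(s). \tag{3}$$

The support of $w_t$ extends at most $2\ell+2\le N$ sites beyond each end of the interval. By Cauchy–Schwarz,
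$$\Big\|Q\sum_{s>L}w_t(s)\Big\|\le\sqrt N e^{-\ell}\|w_t\|_*,\qquad \Big\|P\sum_{s<-L}w_t(s)\Big\|\le\sqrt N e^{-\ell}\|w_t\|_* ,$$
and $\|\sum_su_T(s)\|\le\sqrt Ne^\ell\|u_T\|_*$. Combining these bounds with (2), (3) and (1),
$$(\mathbb E\|x-Py\|^2)^{1/2}\le\sqrt N\Big(\frac{2e^{-\ell}}\kappa+e^{\ell-\kappa T}\Big)\|y\|\le\epsilon\|y\|.\qquad\square$$

### 3.2 Reusing a matrix

Suppose each $H_t$ may be applied to $N=O(\ell^2)$ vectors. Then we can replace the random update by its mean, $w=G(u+\tau DH_tu)$. By Jensen's inequality Lemma 4 still applies, and we obtain a *deterministic* algorithm with $\tilde O(1/\gamma)$ products in total. So the barrier in Theorem 3 disappears once each matrix stays fixed for polylogarithmically many calls.

## 4 From weak splitters to projection

Against a reactive sequence, we use only a guarantee that holds for each answer separately.

**Definition 2 (Splitter).** A *$\mu$-splitter* is a procedure that, given $v$, returns $a$ and $b$ with
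$$a+b=v,\qquad\|Pb\|\le e^{-\mu}\|Pa\|,\qquad\|Qa\|\le e^{-\mu}\|Qb\|.$$
It need not be linear, and it may answer the same input differently each time.

One call gives a $2\sqrt\gamma$-splitter. Indeed, take
$$a=\tfrac12\big(v+H_tv/\sqrt\gamma\big),\qquad b=\tfrac12\big(v-H_tv/\sqrt\gamma\big).$$
For an eigenvalue $h\in[\gamma,1]$,
$$\frac{|\sqrt\gamma-h|}{\sqrt\gamma+h}\le\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\le e^{-2\sqrt\gamma},$$
and negative eigenvalues are symmetric.

### 4.1 Amplification via feedback

Suppose two answers $(a^{(1)},b^{(1)})$ and $(a^{(2)},b^{(2)})$ happened to satisfy
$$b^{(1)}=a^{(2)},\qquad a^{(1)}+b^{(2)}=v. \tag{4}$$
Then $(a^{(1)},b^{(2)})$ would split $v$ with parameter $2\mu$. We cannot impose (4), because we control only the sums $a^{(i)}+b^{(i)}$. A feedback rule with a long memory can, however, enforce it on average over many calls. In Appendix A we show that this preserves part of the gain.

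**Lemma 5 (Amplification).** *For $0<\mu\le3$, a $(5\mu/4)$-splitter can be implemented deterministically with $\exp(O(1/\mu))$ uses of a $\mu$-splitter.*

*Proof of Theorem 2.* Apply Lemma 5 recursively with $\mu_i=2\sqrt\gamma\,(5/4)^i$ until the parameter is at least $3$. The costs multiply to $\exp(O(\sum_i1/\mu_i))=\exp(O(1/\sqrt\gamma))$.

Say that a procedure returning $a+b=v$ has *error* $\beta$ if $\|Pb\|\le\beta\|Pv\|$ and $\|Qa\|\le\beta\|Qv\|$. This implies $\|a-Pv\|\le\beta\|v\|$. A $3$-splitter has error at most $1/(e^3-1)<1/8$.

Given a procedure with error $\beta\le1/8$, perform the four splits
$$v=a_1+b_1,\qquad a_1=a_2+b_2,\qquad b_1=a_3+b_3,\qquad b_2+a_3=a_4+b_4,$$
and return $(a_2+a_4,\ b_3+b_4)$. We have $\|Pb_3\|\le\beta^2\|Pv\|$, and both $\|Pb_2\|$ and $\|Pa_3\|$ are at most $\beta(1+\beta)\|Pv\|$. Therefore
$$\|P(b_3+b_4)\|\le(3+2\beta)\beta^2\|Pv\|\le4\beta^2\|Pv\|.$$
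The bound on $Q(a_2+a_4)$ is symmetric. Each level of this construction squares $4\beta$ and multiplies the cost by four. Error $\epsilon$ is thus reached with $O(\log^2(1/\epsilon))$ uses of the $3$-splitter. $\square$

## 5 Analyzing one step of the walk

We now prove Lemma 4. Throughout this section, $z=-\theta+i\xi$ with $\xi$ real.

### 5.1 The filter off the real line

The filter has two jobs. It must not noticeably increase the weighted norm, since it is applied more than $1/\gamma$ times. It must also damp high frequencies, which $D$ moves in the wrong direction.

**Lemma 6.** *For all $\xi$, $|g(\cosh z)|\le1+4^{-\ell}$. If $\cos\xi\le\alpha$, then $|g(\cosh z)|\le7/8$.*

*Proof.* We have $g'(x)=c(1-x^2)^\ell$, where
$$\frac1{2c}=\prod_{j=1}^\ell\frac{2j}{2j+1}\ge\Big(\prod_{j=1}^\ell\frac{2j-1}{2j+1}\Big)^{1/2}=2\alpha .$$
Thus $c\alpha\le1/4$ and $c\theta\le1/128$. On $[-1,1]$, the function $g$ increases from $0$ to $1$, with $g(0)=1/2$.

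Put $\sigma=|\sin\xi|$. The derivative of $g\circ\cosh$ at $-t+i\xi$ has modulus $c(\sigma^2+\sinh^2t)^{\ell+1/2}$. Integrating over $t\in[0,\theta]$ gives
$$|g(\cosh z)|\le g(\cos\xi)+R,\qquad R=c\theta(\sigma^2+2\theta^2)^{\ell+1/2}.$$

If $\sigma\le1/4$, then $R\le4^{-\ell}/128$. If $\sigma>1/4$, then $(1+32\theta^2)^{\ell+1/2}\le2$ gives
$$R\le2c\theta\sigma^{2\ell+1}\le\frac{c\,\sigma^{2\ell+2}}{8(\ell+1)}.$$
On the other hand,
$$1-g(\cos\xi)\ge c\int_{|\cos\xi|}^1x(1-x^2)^\ell\,dx=\frac{c\,\sigma^{2\ell+2}}{2(\ell+1)}.$$
So $g(\cos\xi)+R\le1$ in this case, and the first claim follows.

In both cases $R\le1/64$. If $\cos\xi\le\alpha$, then $g(\cos\xi)\le1/2+c\alpha\le3/4$, which proves the second claim. $\square$

### 5.2 Drift against variance

An eigenvalue $h$ contributes drift proportional to $h$ and sampling variance proportional to $h^2$. For this reason the step size need not shrink polynomially with $\gamma$.

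*Proof of Lemma 4.* All the operators commute with $P$. The reflection $s\mapsto-s$ fixes $G$, negates $D$, and exchanges the two weights. It therefore suffices to treat sequences with values in the range of $P$.

For such a sequence, let $\hat u(\xi)=\sum_se^{sz}u(s)$. Then $\|u\|_*^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat u(\xi)\|^2d\xi$. The operators $D$ and $G$ become multiplication by $\sinh z$ and $g(\cosh z)$. Since $|\sinh z|\le\cosh\theta$, Lemma 6 gives $|g(\cosh z)\sinh z|^2\le2$. This is the second claim.

The mean of $w$ is $G(u+\tau DHu)$. Its variance is at most
$$\mathbb E\|\tau N\,GD(\delta_j\otimes Hu(j))\|_*^2\le2N\tau^2\|Hu\|_*^2 .$$
Expanding in an eigenbasis of $H$, it remains to show that for all $\xi$ and all $h\in[\gamma,1]$,
$$\Phi:=|g(\cosh z)|^2\,|1+\tau h\sinh z|^2+2N\tau^2h^2\le1-4\kappa .$$

If $\cos\xi\le\alpha$, then $\Phi\le(7/8)^2(1+2\tau)^2+2N\tau^2\le4/5$, which is enough.

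If $\cos\xi>\alpha$, then $\operatorname{Re}\sinh z=-\sinh\theta\cos\xi\le-\alpha\theta$. Hence
$$|1+\tau h\sinh z|^2\le1-2\tau\alpha\theta h+2\tau^2h\le1 .$$
Using Lemma 6 and $4N\tau\le\alpha\theta$,
$$\Phi\le1-2\tau\alpha\theta h+4N\tau^2h+3\cdot4^{-\ell}\le1-8\kappa+3\cdot4^{-\ell}.$$
By (1), $4^{-\ell}\le\kappa$, which completes the proof. $\square$

## 6 Lower bounds

One product cannot reveal that a matrix is symmetric. A reactive sequence of symmetric matrices can therefore imitate a fixed matrix with *complex* eigenvalues. The step function must then be approximated on two discs instead of two intervals.

Let $K\subset\mathbb C$ be compact, symmetric about the real axis, and disjoint from the imaginary axis, with $-\gamma\in K$. Let $\chi$ be the indicator of the right half-plane. Define
$$E_q(K)=\min_p\max_{x\in K}|\chi(x)-p(x)|,$$
where $p$ ranges over real polynomials of degree at most $q$. The following is proved in Appendix B.

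**Lemma 7 (Reduction to polynomials).** *Let $d\ge4(q+2)^2$. There are a random real normal $d\times d$ matrix $H$ with spectrum in $K$ and a random unit vector $y$ with the following property. Any randomized algorithm that receives $y$, makes $q$ adaptive products with $H$, and outputs $x$ has $\mathbb E\|x-\chi(H)y\|^2\ge E_q(K)^2/2$.*

### 6.1 The step function on two discs

**Lemma 8.** *Let $\gamma\le1/8$, and let $K$ be the union of the closed discs with diameters $[\gamma,1/2]$ and $[-1/2,-\gamma]$. Then*
$$E_q(K)\ge\tfrac18\exp\big(-10q\,e^{-1/\sqrt\gamma}\big).$$

*Proof.* Write $E=E_q(K)$ and let $p$ attain it. We may assume $E<1/2$. The polynomial $f=p(1-p)$ has degree at most $2q$ and satisfies $|f|\le2E$ on $K$. By the intermediate value theorem, $f=1/4$ somewhere in $[-\gamma,\gamma]$.

Put
$$w=\frac{\sqrt{\gamma/2}-x}{\sqrt{\gamma/2}+x},\qquad\mu=\log\frac{1+\sqrt{2\gamma}}{1-\sqrt{2\gamma}}\le2.2\sqrt{2\gamma}.$$
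This maps the complement of $K$ in the Riemann sphere onto the annulus $e^{-\mu}<|w|<e^\mu$. It sends $\infty$ to $-1$ and $[-\gamma,\gamma]$ to the positive axis. Write $w=-e^{i\phi}$ with $|\operatorname{Im}\phi|\le\mu$, and define
$$\Gamma=-\sum_{n\in\mathbb Z}\log\Big|\tanh\frac{\pi(\phi-2\pi n)}{4\mu}\Big| .$$
This sum is $2\pi$-periodic in $\phi$, so it is a function on the annulus. It is harmonic except for a logarithmic pole of order one at $w=-1$.

For real $t$ and $s$,
$$|\tanh(t+is)|^2=\frac{\cosh2t-\cos2s}{\cosh2t+\cos2s}.$$
For $|s|\le\pi/4$ this is at least $\tanh^2t$, and at $s=\pm\pi/4$ it equals $1$. Hence $\Gamma$ vanishes on the boundary of the annulus. On the positive axis we may take $\operatorname{Re}\phi=\pi$. With $r=e^{-\pi^2/(2\mu)}\le e^{-1/\sqrt\gamma}<0.06$, we get there
$$\Gamma\le2\sum_{j=1,3,5,\dots}\log\frac{1+r^j}{1-r^j}\le\frac{4r}{(1-r)(1-r^2)}\le5r .$$

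The function $\log|f|-2q\Gamma$ is subharmonic and bounded above near $w=-1$. By the maximum principle it is at most $\log(2E)$. Evaluating it where $f=1/4$ gives $1/4\le2Ee^{10qr}$. $\square$

*Proof of Theorem 3.* Suppose the algorithm makes $q\le\sqrt d/2-2$ calls. Take $H$ and $y$ from Lemma 7, with $K$ as in Lemma 8. Since $H$ is real and normal, $P=\chi(H)$ is a real orthogonal projection.

We claim that for each query $x_t$ there is an admissible $H_t$ with $\|H_t\|\le1/2$ and $H_tx_t=Hx_t$. Let $c$ and $\varrho$ be the center and radius of the right disc. Put $v=Px_t$ and $v'=(H-cI)v$. Normality gives $\|v'\|\le\varrho\|v\|$.

If $v'=0$, let $S=0$. Otherwise let $S$ be $\|v'\|/\|v\|$ times a symmetric orthogonal map of the range of $P$ that takes the direction of $v$ to that of $v'$. A reflection or the identity will do. Then $cI+S$ is symmetric, has eigenvalues in $[\gamma,1/2]$, and maps $v$ to $Hv$. The same construction on the range of $Q$ proves the claim.

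By Section 2, these matrices come from a reactive sequence with covariance eigenvalues in $[\lambda/3,3\lambda]$. Lemmas 7 and 8 give
$$\epsilon\ge E_q(K)/\sqrt2\ge\tfrac1{12}\exp\big(-10q\,e^{-1/\sqrt\gamma}\big),$$
which is the stated bound. For a deterministic algorithm, each outcome of $(H,y)$ determines all of $H_1,\dots,H_q$, so the sequence can be fixed in advance. $\square$

### 6.2 Comparison with a fixed matrix

For $K=[-1/2,-\gamma]\cup[\gamma,1/2]$, the matrix in Lemma 7 is itself admissible. The Green's function of the complement of $K$, with pole at infinity, is at most $\operatorname{artanh}(2\gamma)$ on $[-\gamma,\gamma]$. Using it in place of $\Gamma$ gives $E_q(K)\ge\frac18e^{-5q\gamma}$ for $\gamma\le1/8$.

This is the familiar degree bound for the sign function (see [EY07] for sharp asymptotics). In high dimension it forces $\Omega(\gamma^{-1}\log(1/\epsilon))$ calls for small $\epsilon$, so Theorem 1 is optimal up to logarithmic factors.

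## A Amplifying a splitter

*Proof of Lemma 5.*

**The feedback rule.** Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\rho=\tanh(\pi^2/(2\mu))$. For $|z|<1/\rho$, define
$$\phi(z)=\frac\mu{2\pi}\log\frac{1+\rho z}{1-\rho z},\qquad W(z)=-\exp(-\phi(z)J)=\sum_{j\ge0}W_jz^j .$$
The coefficients $W_j$ are real. We have $\phi(0)=0$, $\phi(1)=\pi/2$ and $|\operatorname{Im}\phi|<\mu/4$. Since $W(z)$ is normal with eigenvalues $-e^{\pm i\phi(z)}$,
$$W(0)=-I,\qquad W(1)=J,\qquad\|W(z)^{\pm1}\|\le e^{\mu/4}.$$

Given $v$, let $f=(v,0)\in(\mathbb R^d)^2$. For $t=0,\dots,T-1$, compute
$$f+\sum_{j=1}^tW_j(a_{t-j}-f)$$
and split each of its two components. This writes it as $a_t+b_t$ with $a_t,b_t\in(\mathbb R^d)^2$. Since $W_0=-I$,
$$b_t=\sum_{j=0}^tW_j(a_{t-j}-f). \tag{5}$$
Let a bar denote the average over $t$. We return $a^\star=\bar a^{(1)}$ and $b^\star=v-a^\star$.

**Norms.** We analyze the ranges of $P$ and $Q$ separately. Project all vectors onto the range in question, and let $\nu$ be the norm of the projected $v$. Give pairs the squared norm
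$$\|x^{(1)}\|^2+e^\mu\|x^{(2)}\|^2\ \text{ for }P,\qquad e^\mu\|x^{(1)}\|^2+\|x^{(2)}\|^2\ \text{ for }Q.$$
For a sequence of $T$ pairs, let $|x|$ be the root mean square of these norms.

For $F=W^{\pm1}$, we also write $F$ for causal convolution with its Taylor coefficients, as in (5). These two convolutions are inverse to each other. The weights change matrix norms by at most a factor $e^{\mu/2}$. So Parseval's identity gives $\|F\|\le e^{3\mu/4}$, and Cauchy's estimate gives $\|F_j\|\le e^{3\mu/4}\rho^j$.

Let $\Pi$ be the orthogonal projection that replaces a sequence by its average, and let $Z^j$ be the delay by $j$ steps on sequences of length $T$. Both $Z^j\Pi-\Pi$ and $\Pi Z^j-\Pi$ have norm at most $\sqrt{j/T}$. Summing over $j$,
$$\|F\Pi-F(1)\Pi\|\le\eta,\qquad\|\Pi F-F(1)\Pi\|\le\eta,\qquad\eta:=\frac{e^{3\mu/4}}{(1-\rho)^2\sqrt T}. \tag{6}$$
We will choose $T$ so that $\eta\le1$.

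**The averages still form a split.** For $P$, set $(x,w,F)=(a,b,W^{-1})$. For $Q$, set $(x,w,F)=(b,a,W)$. In both cases, Definition 2 and (5) give
$$|w|\le e^{-\mu}|x|,\qquad x-x^\circ=F(w-w^\circ),$$
where one of the constant sequences $x^\circ,w^\circ$ is $f$ and the other is zero. Hence $|x|\le e^{-\mu/4}|x|+O(\nu)$. It follows that $|x|$ and $|w|$ are $O(\nu/\mu)$.

Let $\tilde x=(I-\Pi)x$ and $\tilde w=(I-\Pi)w$. Then
$$\tilde x=F\tilde w+(F\Pi-\Pi F)(w-w^\circ).$$
By (6), $|\tilde x|\le e^\mu|\tilde w|+O(\eta\nu/\mu)$, and so $e^{-2\mu}|\tilde x|^2\le|\tilde w|^2+O(\eta\nu^2/\mu^2)$. By Pythagoras,
$$|\bar w|^2+|\tilde w|^2\le e^{-2\mu}\big(|\bar x|^2+|\tilde x|^2\big).$$
Combining the last two inequalities,
$$|\bar w|^2\le e^{-2\mu}|\bar x|^2+O(\eta\nu^2/\mu^2). \tag{7}$$

**The averages nearly satisfy (4).** By (5) and (6), $\bar b=J(\bar a-f)+O(\eta\nu/\mu)$. That is,
$$\bar b^{(1)}=\bar a^{(2)}+O(\eta\nu/\mu),\qquad\bar b^{(2)}=b^\star+O(\eta\nu/\mu).$$
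Substitute these into (7). In both cases $\|\bar a^{(2)}\|^2$ appears with coefficient $1$ on the left and $e^{-\mu}$ on the right, so it can be dropped. What remains is
$$\|Pb^\star\|^2\le e^{-3\mu}\|Pa^\star\|^2+O(\eta/\mu^2)\|Pv\|^2,$$
$$\|Qa^\star\|^2\le e^{-3\mu}\|Qb^\star\|^2+O(\eta/\mu^2)\|Qv\|^2 .$$

Take square roots and use $v=a^\star+b^\star$. For some $\delta=O(\sqrt\eta/\mu)$, the two inequalities of Definition 2 hold with factor $(e^{-3\mu/2}+\delta)/(1-\delta)$. Since $\mu\le3$, this is at most $e^{-5\mu/4}$ once $\eta$ is a small enough constant times $\mu^4$. Finally, $(1-\rho)^{-1}\le e^{\pi^2/\mu}$, so
$$T=O\big(\mu^{-8}e^{4\pi^2/\mu}\big)=\exp(O(1/\mu))$$
suffices. The splitter is used $2T$ times. $\square$

## B From adaptive products to polynomials

*Proof of Lemma 7.*

**The instance.** Let $p^*$ attain $E=E_q(K)$, and put $e=\chi-p^*$. We may assume $E>0$. Optimality says that $0$ is a convex combination of the vectors $(\operatorname{Re}(\overline{e(x)}x^j))_{j=0}^q$, taken over points $x\in K$ with $|e(x)|=E$. By Carathéodory's theorem, $n\le q+2$ such points $\xi_i$ suffice, with positive weights $\nu_i$ that sum to $1$. Consequently, for every real polynomial $p$ of degree at most $q$,
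$$\operatorname{Re}\sum_i\nu_i\,\overline{e(\xi_i)}\,(\chi-p)(\xi_i)=E^2. \tag{8}$$

Let $M=2q+1$. Identify $\mathbb R^d$ with $n$ copies of $\mathbb C^M$, plus any remaining real coordinates. Let $H_0$ multiply the $i$-th copy by $\xi_i$ and the remaining coordinates by $-\gamma$. Let $y_0$ be $\sqrt{\nu_i}$ times the first basis vector in the $i$-th copy, and zero on the remaining coordinates. For a Haar orthogonal matrix $U$, set $H=UH_0U^\top$ and $y=Uy_0$.

**What the algorithm sees.** Fix the algorithm's coins. Let $\mathcal S_t$ be the span of $y$ and of the first $t$ queries and answers. Condition on these vectors and on their images under $U^\top$. Then $U$ is Haar distributed among the orthogonal maps that agree with this information. This follows by induction, because each step reveals $U^\top$ at one already determined vector and then $U$ at another.

The component of $U^\top x_{t+1}$ orthogonal to $U^\top\mathcal S_t$ is therefore zero or has a uniformly random direction. We can realize it as a multiple of the corresponding component of a standard Gaussian vector $\omega_{t+1}$ that is independent of the past.

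Let $\mathcal G_i\subset\mathbb C^M$ be the complex span of the $i$-th blocks of $\omega_1,\dots,\omega_q$. Let $\mathcal G$ be the direct sum of the $\mathcal G_i$ and the remaining real coordinates. This space is invariant under $H_0$. By induction on $t$,
$$U^\top\mathcal S_t\subset\{p(H_0)y_0:\ p\text{ real},\ \deg p\le t\}+\mathcal G. \tag{9}$$

Under the final conditioning, the output $x$ is fixed. The component of $\chi(H)y$ orthogonal to $\mathcal S_q$ has mean zero, and its length is $\Delta=\operatorname{dist}(\chi(H_0)y_0,\,U^\top\mathcal S_q)$. Hence $\mathbb E\|x-\chi(H)y\|^2\ge\mathbb E\Delta^2$.

**The distance.** Let $t_i$ be the squared distance from the first basis vector of $\mathbb C^M$ to $\mathcal G_i$. Project onto $\mathcal G^\perp$ and use (9). Then apply Cauchy–Schwarz to (8). This gives
$$\Delta^2\ge\min_p\sum_i\nu_it_i\,|(\chi-p)(\xi_i)|^2\ge\frac{E^2}{\sum_i\nu_i/t_i}.$$

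If $q=0$, then $t_i=1$. Otherwise $\mathcal G_i$ is a uniformly random $q$-dimensional subspace, so $t_i\sim\mathrm{Beta}(M-q,q)$ and $\mathbb E[1/t_i]=(M-1)/(M-q-1)=2$. Jensen's inequality now gives $\mathbb E\Delta^2\ge E^2/2$. $\square$
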